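\documentclass[11pt]{article}

\usepackage{mathpazo}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{empheq}
\usepackage{xcolor}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\usepackage[margin=0.92in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\definecolor{myblue}{rgb}{0.9,0.9,0.98}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\FF}{\mathcal F}
\newcommand{\thalb}{\tfrac12}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Argmin}{\operatorname{Argmin}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

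\allowdisplaybreaks

\begin{document}

\title{\textsf{Strong Convergence Forces Anchoring and Saturation for\\
Fixed-Step Gradient Methods with Nonnegative Weights}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bartz, Bauschke, Gao, and Moursi proved in April 2026 that FISTA converges
strongly on affine-quadratic problems. In December 2026, Bauschke and Tung
showed that this fails for general convex problems. Halpern's method does
converge strongly, but it keeps pulling the iterates towards the starting
point, and it is slow even on easy problems.

We prove that both features are unavoidable for all methods whose iterate is
the starting point minus a prescribed nonnegative combination of past
gradients, the newest one having positive weight. Suppose that such a method
converges strongly on every solvable $1$-smooth convex problem in an
infinite-dimensional Hilbert space. Then it permanently retains only a
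vanishing fraction of the weight it gives to its gradients. Moreover, on the
least-squares formulation of some \emph{finite} system of linear inequalities,
its gradient norms are not $\mathcal O(r_n)$ for any decreasing sequence with
$\sum nr_n<+\infty$. In particular, it does not converge linearly there.
The threshold is exact when $n^2r_n$ is decreasing and slowly varying, and it
disappears if the weights may be chosen adaptively. For the weakly convergent
Mann iterations in this class, we characterize strong convergence and identify
the limit.
\end{abstract}

\section{Introduction}

In this paper,
\begin{subequations}
\begin{empheq}[box=\mybluebox]{align}
&\text{$X$ is an infinite-dimensional real Hilbert space,}\\
&\FF:=\{f\colon X\to\RR \mid \text{$f$ is convex and $1$-smooth, and }
\Argmin f\neq\varnothing\}.
\end{empheq}
\end{subequations}
For $f\in\FF$, we write $S=S_f:=\Argmin f$ and $T:=\Id-\nabla f$.
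By a \emph{method} we mean a fixed-step first-order scheme, in the sense of
Drori and Teboulle \cite{DT}, that has the form
\begin{subequations}\label{e:method}
\begin{empheq}[box=\mybluebox]{align}
&y_n=y_0-\sum_{k=0}^{n-1}h_{n,k}\nabla f(y_k),\\
&h_{n,k}\geq 0\quad\text{and}\quad h_{n+1,n}>0. \label{e:pos}
\end{empheq}
\end{subequations}
The weights $h_{n,k}$ do not depend on $f$ or on $y_0\in X$, and they are
otherwise arbitrary. We put $h_{n,k}:=0$ for $k\geq n$. Examples are gradient
descent with any schedule of positive step sizes, the heavy ball method,
Nesterov's method \cite{Nest} (which is FISTA \cite{BeckT} without a
nonsmooth term), the optimized gradient method \cite{KF}, and Halpern's
iteration \cite{Halpern}. A method is \emph{strongly} (respectively,
\emph{weakly}) \emph{convergent} if, for every $f\in\FF$ and every $y_0\in X$,
the sequence $(y_n)_{n\in\NN}$ converges strongly (respectively, weakly) to a
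point in $S$.

For Nesterov's method with its classical parameters, the picture is now clear.

\begin{fact}[Bartz--Bauschke--Gao--Moursi, 2026]\label{f:BBGM}
{\rm(See \cite{BBGM}, which builds on \cite{MNPV}.)}
If $f\in\FF$ is quadratic, then Nesterov's method satisfies $y_n\to P_Sy_0$.
\end{fact}

\begin{fact}[Bo\c{t}--Fadili--Nguyen and Jang--Ryu, 2025; Bauschke--Tung, 2026]
\label{f:BT}
Nesterov's method is weakly convergent {\rm(see \cite{BFN,JR})}, but it is not
strongly convergent {\rm(see \cite[Remark~5.4]{BTung})}.
\end{fact}

The negative part of Fact~\ref{f:BT} continues a series of counterexamples,
each devoted to one scheme, by Genel and Lindenstrauss \cite{GL}, Baillon
\cite{Baillon}, G\"uler \cite{Guler}, and Hundal \cite{Hundal}. The usual
remedy is an \emph{anchor}. For instance, Halpern's iteration
\[
y_{n+1}=\tfrac{1}{n+2}\,y_0+\tfrac{n+1}{n+2}\,Ty_n
\]
always converges strongly to $P_Sy_0$ (see \cite{Wittmann}). Haugazeau's
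method \cite{BC2001} and inertial dynamics with Tikhonov regularization
\cite{ACR} also rely on an anchor.

Halpern's anchor has a cost. Let $t_\pm:=\max\{\pm t,0\}$, and call
\begin{empheq}[box=\mybluebox]{equation}\label{e:hinge}
f\colon x\mapsto \thalb\sum_{i=1}^m\big(\scal{a_i}{x}-\beta_i\big)_-^2,
\qquad\text{where }\sum_{i=1}^m\|a_i\|^2\leq 1,
\end{empheq}
a \emph{hinge function} if the finite system $\scal{a_i}{x}\geq\beta_i$ is
consistent. We call it \emph{homogeneous} if all $\beta_i$ vanish. Minimizing a
hinge function is a finite-dimensional problem, and gradient descent solves it
at a linear rate. Halpern's iteration achieves only the rate $1/n$.

Our aim is to show that \emph{every strongly convergent method
\eqref{e:method} is anchored at its starting point, and to determine how much
speed this costs.} We prove the following.
\begin{itemize}
\item \emph{Anchoring} (Theorem~\ref{t:main}\ref{t:main1}).
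For a strongly convergent method, the limits $c_k:=\lim_n h_{n,k}$ exist and
\[
c_0+\cdots+c_N=o\Big(\max_{n\leq N}\sum_{k}h_{n,k}\Big).
\]
To interpret this, feed the method a constant gradient up to time $N$ and zero
gradients afterwards. Then it must return to $y_0$, up to a vanishing fraction
of the distance it had reached.
\item \emph{Saturation} (Theorem~\ref{t:main}\ref{t:main2} and
Theorem~\ref{t:sharp}).
If $(r_n)$ is decreasing and $\sum nr_n<+\infty$, then no strongly convergent
method has $\|\nabla f(y_n)\|=\mathcal O(r_n)$ for all hinge functions. If
$\sum nr_n=+\infty$ and $n^2r_n$ is decreasing and slowly varying, then a
variant of Nesterov's method does both. Thus $1/(n^2\log n)$ is compatible with
strong convergence, while $1/(n^2\log^2n)$ is not.
\item \emph{Mann iterations} (Theorem~\ref{t:mann}).
Consider a weakly convergent method in which $y_n$ is a prescribed convex
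combination of $y_0,Ty_0,\dots,Ty_{n-1}$. A zero-one law decides whether it is
strongly convergent. If it is, then its limit is the projection onto $S$ of a
fixed convex combination of $y_0,Ty_0,Ty_1,\dots$.
\end{itemize}
We do not treat weights of both signs. That the weights are prescribed is
essential: Example~\ref{ex:adaptive} gives an adaptive rule that always
converges strongly, and does so linearly on hinge functions.

Section~\ref{s:aux} contains the tools we need. Section~\ref{s:abstract}
presents the construction behind all of our negative results, and
Section~\ref{s:cons} draws its consequences. Sharpness is the subject of
Section~\ref{s:sharp}, and Mann iterations are treated in
Section~\ref{s:mann}. We refer to \cite{BC2017} for notation; in particular,
``decreasing'' allows equality.

\section{Auxiliary results}\label{s:aux}

We start with three known results.

\begin{fact}\label{f:descent}
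{\rm(See \cite[Theorem~10.16]{Beck}.)}
Let $\varphi\colon X\to\RR$ be convex and $1$-smooth, let $y,v\in X$, and set
$x:=y-\nabla\varphi(y)$. Then
$\varphi(x)+\thalb\|x-v\|^2\leq\varphi(v)+\thalb\|y-v\|^2$.
\end{fact}

\begin{fact}[Hoffman]\label{f:hoffman}
{\rm(See \cite{Hoffman}.)}
Let $C$ be the nonempty solution set of finitely many inequalities
$\scal{a_i}{x}\geq\beta_i$. Then there is $\kappa>0$ such that
$d_C(x)^2\leq\kappa^2\sum_i(\scal{a_i}{x}-\beta_i)_-^2$ for all $x\in X$.
\end{fact}

\begin{fact}\label{f:xu}
{\rm(See \cite[Lemma~2.5]{Xu}.)}
Suppose that $s_j\geq0$, $\eta_j\in[0,1]$, $\sum\eta_j=+\infty$,
$\varlimsup\delta_j\leq0$, and
$s_{j+1}\leq(1-\eta_j)s_j+\eta_j\delta_j$. Then $s_j\to0$.
\end{fact}

For a given method, we set
\[
H_n:=\sum_kh_{n,k}\qquad\text{and}\qquad L_N:=1+\max_{n\leq N}H_n.
\]
We regard a problem on $\RR$ or $\RR^2$ as a problem on $X$ by composing with
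an orthogonal projection.

\begin{lemma}\label{l:growth}
For a weakly convergent method, $L_N\to+\infty$ and there is $K>0$ such that
\[
(\forall n\in\NN)(\forall N\geq1)\qquad
L_N\leq KN^2\quad\text{and}\quad\sum_{k\leq N}h_{n,k}\leq KL_N.
\]
\end{lemma}
\begin{proof}
Consider all $1$-smooth convex functions $\varphi\colon\RR\to\RR$ with
$\varphi\geq\varphi(0)=0$, and start the method at $1$. Let $R$ be the supremum
of $|y_n|$ over all such $\varphi$ and all $n$. Suppose that $R=+\infty$, and
pick $\varphi_j$ with $\sup_n|y_n|\geq4^j$. For an orthonormal sequence
$(e_j)$, the function $x\mapsto\sum_j4^{-j}\varphi_j(2^j\scal{e_j}{x})$ lies in
$\FF$. If we start at $\sum_j2^{-j}e_j$, then the $j$th coordinate of the
iterates is $2^{-j}$ times the run on $\varphi_j$. The iterates are thus
unbounded, which contradicts weak convergence. Hence $R<+\infty$.

For $\varphi(t)=\lambda t^2/2$ with $\lambda\in[0,1]$, we have
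$y_n=Q_n(\lambda)$, where $Q_n$ is a polynomial of degree at most $n$ with
$Q_n'(0)=-H_n$. Markov's inequality
$\max_{[0,1]}|Q_n'|\leq2n^2\max_{[0,1]}|Q_n|$
(see \cite[Theorem~5.1.8]{BE}) gives $H_n\leq2Rn^2$.

Next, let $\varphi'(t)=\min\{t_+,1/L_N\}$. By induction,
$y_k=1-H_k/L_N\geq1/L_N$ and $\varphi'(y_k)=1/L_N$ for $k\leq N$. Since all
weights and gradients are nonnegative, we get
$\sum_{k\leq N}h_{n,k}/L_N\leq1-y_n\leq1+R$ for every $n$. Finally, if
$L:=\sup_NL_N$ were finite, then $\varphi'(t)=\min\{t_+,1/L\}$ would give
$y_n\geq1/L$ for all $n$, and $(y_n)$ would not approach a minimizer.
\end{proof}

\begin{lemma}\label{l:columns}
For a weakly convergent method, $c_k:=\lim_{n}h_{n,k}$ exists in $\RR_+$ for
every $k\in\NN$.
\end{lemma}
\begin{proof}
By \eqref{e:pos}, the polynomial $Q_n$ from the preceding proof has degree
exactly $n$. So there is $\lambda\in\left]0,1\right[$ for which the numbers
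$q_n:=Q_n(\lambda)$ are nonzero and pairwise distinct. They tend to $0$. Put
$s_n:=(1-\lambda)q_n$ and $a:=\lambda/(1-\lambda)$, so that $q_n=s_n+as_n$.
Fix $k$, and take $\delta>0$ with $a(s_n-s_k)^2>4\delta^2$ for all $n\neq k$.
The function
\[
\psi(s,t):=\max\big\{\tfrac a2s^2,\;
\tfrac a2s^2-\tfrac a2(s-s_k)^2+\delta t+2\delta^2\big\}
\]
is convex, because the second entry is affine, and it attains its minimum $0$.
Moreover,
\[
\nabla\psi(s_k,-\delta)=(as_k,\delta)\qquad\text{and}\qquad
\nabla\psi(s_n,t)=(as_n,0)\quad\text{if $n\neq k$ and $t\leq0$.}
\]
Let $f$ be the Moreau envelope of $\psi$. It is convex and $1$-smooth, has a
minimizer, and satisfies $\nabla f(x+g)=g$ whenever $g\in\partial\psi(x)$.
Hence $\nabla f(q_k,0)=(\lambda q_k,\delta)$, and
$\nabla f(q_n,t)=(\lambda q_n,0)$ if $n\neq k$ and $t\leq0$. By induction, the
iterates for $f$ started at $(1,0)$ are $(q_n,-\delta h_{n,k})$. They converge
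by assumption.
\end{proof}

Thus $c_k$ is the weight that the $k$th gradient keeps forever. Once $y_0$ is
fixed, we write $y_n(f)$ for the iterates and $p(f)$ for their limit. Let $f$
be a homogeneous hinge function. Then $-\nabla f(x)=\sum_i\scal{a_i}{x}_-a_i$,
so $\scal{-\nabla f(x)}{u}\geq0$ for all $x\in X$ and $u\in S_f$. We may
therefore define
\[
W(f,u):=\scal{y_0}{u}+\sum_kc_k\scal{-\nabla f(y_k(f))}{u}
\qquad(u\in S_f).
\]

\begin{lemma}\label{l:W}
Let the method be weakly convergent, let $f$ be a homogeneous hinge function,
and set $p:=p(f)$. Then $p\in y_0+\operatorname{span}\{a_1,\dots,a_m\}$, and:
\begin{enumerate}
\item\label{l:W1} $(\forall u\in S_f)$ $W(f,u)\leq\scal{p}{u}$.
\item\label{l:W2} $W(f,p)=\|p\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first assertion is clear from \eqref{e:method}, which also gives
\begin{equation}\label{e:pair}
\scal{y_n}{u}=\scal{y_0}{u}+\sum_kh_{n,k}\scal{-\nabla f(y_k)}{u}.
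\end{equation}
\ref{l:W1}: Apply Fatou's lemma to \eqref{e:pair}.
\ref{l:W2}: For each $i$, either $\scal{a_i}{p}=0$, or $\scal{a_i}{y_k}>0$ for
all large $k$. So $\scal{\nabla f(y_k)}{p}=0$ for all large $k$, and we may
pass to the limit in \eqref{e:pair} with $u=p$.
\end{proof}

\section{Abstract Main Result}\label{s:abstract}

The next theorem says that a strongly convergent method can be brought into the
following situation. A new inequality is violated by one unit and is penalized
with an arbitrarily small coefficient $\gamma$. The method then corrects the
violation, but almost none of the correction is permanent.

\begin{theorem}[abstract main result]\label{t:abstract}
Let the method \eqref{e:method} be strongly convergent, let $\|y_0\|=1$, and
let $\theta\in\left]0,1\right]$. Then there exist $M\geq1$, $B>0$, and
$\gamma_0>0$ with the following property. For every
$\gamma\in\left]0,\gamma_0\right[$, there are a homogeneous hinge function $f$,
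a vector $v\in X$, and a real sequence $(w_n)$ such that
$\sigma_n:=\scal{v}{\nabla f(y_n(f))}$ satisfies
\begin{subequations}\label{e:abs}
\begin{align}
&\sigma_n=\gamma\Big(1+w_n-\sum_kh_{n,k}\sigma_k\Big)_+\ \text{ for all $n$,}
\qquad |w_n|\leq B\ \text{ for $n<M$,}\label{e:abs1}\\
&|w_n|\leq\tfrac14\ \text{ for $n\geq M$,}\label{e:abs2}\\
&\sum_kc_k\sigma_k\leq\theta.\label{e:abs3}
\end{align}
\end{subequations}
In particular,
\begin{equation}\label{e:gap}
\varliminf_{n\to\infty}\sum_kh_{n,k}\sigma_k\geq\tfrac34.
\end{equation}
\end{theorem}
\begin{proof}
Since $\sigma_n\to0$, \eqref{e:gap} follows from \eqref{e:abs1} and
\eqref{e:abs2}. Suppose that no triple $(M,B,\gamma_0)$ has the stated
property. We add inequalities one at a time and arrive at a function on which
the method does not converge strongly. Let $\mathcal H$ be the set of
homogeneous hinge functions with $\sum_i\|a_i\|^2<1$.

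\textbf{Step 1: Adding one inequality.}
Let $f\in\mathcal H$, $p:=p(f)$, $\rho\in\left]0,\frac14\right]$, and $\eta>0$.
Let $e$ be a unit vector, and assume that
\begin{equation}\label{e:state}
\|p\|\geq\thalb,\qquad e\in S_f,\qquad e\perp y_0,\qquad
\scal{e}{p}\leq\tfrac14.
\end{equation}
By Lemma~\ref{l:W}\ref{l:W1}, $\scal{e}{p}\geq0$. Hence
$b:=e-(\scal{e}{p}+\rho)p/\|p\|^2$ satisfies
\[
\scal{b}{p}=-\rho,\qquad\|b\|\leq2,\qquad\scal{b}{e}\geq\thalb.
\]
Take a unit vector $d$ orthogonal to $y_0$, to $e$, and to all $a_i$. It is
then orthogonal to $p$ and $b$ as well. Set
\[
\nu:=d+\frac{\eta}{\rho}\,b\qquad\text{and}\qquad
f^\gamma:=f+\frac\gamma2\scal{\nu}{\cdot}_-^2,
\]
and write $y_n^\gamma:=y_n(f^\gamma)$. For small $\gamma>0$ we have
$f^\gamma\in\mathcal H$. For each fixed $n$, induction gives
$y_n^\gamma\to y_n(f)$ as $\gamma\to0$.

Put $v:=-d/\eta$. Then
$\sigma_n:=\scal{v}{\nabla f^\gamma(y_n^\gamma)}
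=\gamma\scal{\nu}{y_n^\gamma}_-/\eta$ and
$\scal{d}{y_n^\gamma}=\eta\sum_kh_{n,k}\sigma_k$. So the identity in
\eqref{e:abs1} holds with
\[
w_n:=-\scal{b}{y_n^\gamma-p}/\rho.
\]

\textbf{Claim 1:} For all small $\gamma$, we have
$\|p(f^\gamma)\|^2\geq\|p\|^2-2\eta^2$.\\
The point $u:=p+\eta d$ lies in $S_f$ and satisfies $\scal{\nu}{u}=0$, so
$u\in S_{f^\gamma}$. By Fatou's lemma and Lemma~\ref{l:W}\ref{l:W2},
$\varliminf_{\gamma\to0}W(f^\gamma,u)\geq W(f,u)=W(f,p)=\|p\|^2$. Now
Lemma~\ref{l:W}\ref{l:W1} yields
\[
\|p(f^\gamma)\|^2\geq2\scal{p(f^\gamma)}{u}-\|u\|^2
\geq2W(f^\gamma,u)-\|p\|^2-\eta^2\geq\|p\|^2-\eta^2-o(1).
\]

\textbf{Claim 2:} For all small $\gamma$, we have $e\in S_{f^\gamma}$ and
\begin{equation}\label{e:progress}
W(f^\gamma,e)\geq W(f,e)-\frac{\theta\eta^2}{4\rho}
+\frac{\eta^2}{2\rho}\sum_kc_k\sigma_k.
\end{equation}
Indeed, $\scal{\nu}{e}\geq\eta/(2\rho)>0$ and
\[
W(f^\gamma,e)=\sum_kc_k\scal{-\nabla f(y_k^\gamma)}{e}
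+\eta\scal{\nu}{e}\sum_kc_k\sigma_k.
\]
By Fatou's lemma, the first sum is at least $W(f,e)-o(1)$ as $\gamma\to0$.

Now take any $M\geq1$ with $\|y_M(f)-p\|<\rho/16$. For small $\gamma$, we also
have $\|y_M^\gamma-p\|<\rho/16$, and $|w_0|,\dots,|w_{M-1}|$ are bounded by a
constant $B$ that does not depend on $\gamma$. Thus \eqref{e:abs1} holds. By
our supposition, there are arbitrarily small $\gamma$ for which \eqref{e:abs2}
or \eqref{e:abs3} fails. We replace $f$ by $f^\gamma$ for such a $\gamma$.
\begin{itemize}
\item If \eqref{e:abs2} fails, we call this replacement a \emph{jump}. Since
$\|b\|\leq2$, there is $n\geq M$ with $\|y_n^\gamma-p\|>\rho/8$, and so
\begin{equation}\label{e:jump}
\|y_n^\gamma-y_M^\gamma\|>\rho/16.
\end{equation}
By \eqref{e:progress}, $W(\cdot,e)$ decreases by at most
$\theta\eta^2/(4\rho)$.
\item Otherwise \eqref{e:abs3} fails, and we call the replacement a
\emph{push}. By \eqref{e:progress}, $W(\cdot,e)$ increases by at least
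$\theta\eta^2/(4\rho)$.
\end{itemize}

\textbf{Step 2: Rounds.}
We start with $f=0$, for which $p(f)=y_0$, and proceed in rounds
$r=1,2,\dots$. At the beginning of round $r$, we pick a unit vector $e=e_r$
orthogonal to $y_0$, to $e_1,\dots,e_{r-1}$, and to all $a_i$ of the current
function. Then $e\in S_f$ and $W(f,e)=\scal{e}{p(f)}=0$. We set
$\rho=\rho_r:=2^{-r-3}\theta$ and initialize $\eta:=\rho$. As long as
$\scal{e}{p(f)}\leq\frac14$, we apply Step~1, and we halve $\eta$ after each
jump. The round ends when $\scal{e}{p(f)}>\frac14$.

To see that \eqref{e:state} holds whenever Step~1 is applied, we only need to
bound $\|p(f)\|$ from below. Consider the moment just before a replacement. Let
$\Sigma_{\rm j}$ and $\Sigma_{\rm p}$ be the sums of $\eta^2$ over the earlier
jumps and pushes of the current round. Then $\Sigma_{\rm j}\leq\frac43\rho^2$
and
\[
\frac{\theta}{4\rho}(\Sigma_{\rm p}-\Sigma_{\rm j})
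\leq W(f,e)\leq\scal{e}{p(f)}\leq\frac14.
\]
Including the upcoming replacement, the sum of $\eta^2$ over the round is
therefore at most
\begin{equation}\label{e:budget}
\rho/\theta+2\Sigma_{\rm j}+\rho^2\leq\rho/\theta+4\rho^2
\leq2\rho/\theta=2^{-r-2}.
\end{equation}
By Claim~1 and induction, $\|p(f)\|^2\geq1-2\sum_{r\geq1}2^{-r-2}=\thalb$ at
all times. Hence the procedure is well defined. Each round contains at least
one replacement, so we obtain an infinite sequence $f_0=0,f_1,f_2,\dots$ in
$\mathcal H$.

\textbf{Step 3: Passing to the limit.}
In Step~1, we may take $M$ arbitrarily large and then $\gamma$ arbitrarily
small. We use this freedom as follows. Set $N_0:=0$. When passing from
$f_{j-1}$ to $f_j$, take $M>N_{j-1}$, and take $\gamma$ so small that
$\|y_n(f_j)-y_n(f_{j-1})\|\leq2^{-j}$ for all $n\leq N_{j-1}$. Then pick
$N_j>M$ with $\|y_{N_j}(f_j)-p(f_j)\|\leq\frac18$. In the case of a jump, let
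$N_j$ also exceed the index $n$ in \eqref{e:jump}.

The functions $f_j$ are the partial sums of
$f_\infty:=\thalb\sum_{i\geq1}\scal{a_i}{\cdot}_-^2$, where
$\sum_i\|a_i\|^2\leq1$. We have $f_\infty\in\FF$, and
$\nabla f_j\to\nabla f_\infty$ uniformly on bounded sets. Consequently,
$y_n(f_j)\to y_n(f_\infty)$ for each $n$, and
\begin{equation}\label{e:close}
(\forall n\leq N_j)\qquad\|y_n(f_\infty)-y_n(f_j)\|\leq2^{-j}.
\end{equation}

Suppose first that there are infinitely many rounds. If round $r$ ends with
$f_j$, then \eqref{e:close} gives
$\scal{e_r}{y_{N_j}(f_\infty)}>\frac18-2^{-j}$. Because $e_r\weakly0$, the
sequence $(y_n(f_\infty))$ does not converge strongly.

Suppose next that some round $r$ never ends. By \eqref{e:budget}, $\eta$ is
halved infinitely often, so the round contains infinitely many jumps. By
\eqref{e:jump} and \eqref{e:close}, there are arbitrarily large $M\leq n$ with
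$\|y_n(f_\infty)-y_M(f_\infty)\|>\rho_r/32$. So $(y_n(f_\infty))$ is not a
Cauchy sequence.

Both cases contradict the strong convergence of the method.
\end{proof}

\section{Anchoring and Saturation}\label{s:cons}

\begin{theorem}[anchoring and saturation]\label{t:main}
Let the method \eqref{e:method} be strongly convergent.
\begin{enumerate}
\item\label{t:main1} The limits $c_k=\lim_nh_{n,k}$ exist, and
$(c_0+\cdots+c_N)/L_N\to0$.
\item\label{t:main2} There are a homogeneous hinge function $f$ and a starting
point $y_0$ such that
\[
\sum_{n}n\,\sup_{k\geq n}\|\nabla f(y_k)\|=+\infty.
\]
Hence, for this problem, neither $\|\nabla f(y_n)\|$ nor $d_S(y_n)$ is
$\mathcal O(r_n)$ for any decreasing sequence $(r_n)$ with $\sum nr_n<+\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $K$ be as in Lemma~\ref{l:growth}.

\ref{t:main1}: The limits exist by Lemma~\ref{l:columns}. Let
$\theta\in\left]0,1\right]$, and take $M,B,\gamma_0$ from
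Theorem~\ref{t:abstract}. Since $L_N\to+\infty$, we may use
$\gamma:=1/(6L_N)$ when $N$ is large. By \eqref{e:abs1} and \eqref{e:abs2},
$0\leq\sigma_k\leq(1+B)\gamma$ for $k<M$, and
$0\leq\sigma_k\leq\frac54\gamma$ for $k\geq M$. So, for large $N$ and all
$n\leq N$,
\[
\sum_kh_{n,k}\sigma_k\leq(1+B)\gamma KL_M+\tfrac54\gamma L_N
=\frac{(1+B)KL_M}{6L_N}+\frac5{24}\leq\frac14.
\]
Inserting this into \eqref{e:abs1} gives $\sigma_n\geq\gamma/2$ for
$M\leq n\leq N$. Now \eqref{e:abs3} yields $c_M+\cdots+c_N\leq12\theta L_N$.
Thus $\varlimsup_N(c_0+\cdots+c_N)/L_N\leq12\theta$, and $\theta$ was
arbitrary.

\ref{t:main2}: Apply Theorem~\ref{t:abstract} with $\theta=\thalb$ and any
$\gamma\in\left]0,\gamma_0\right[$. Set
$g_n:=\sup_{k\geq n}\|\nabla f(y_k)\|$, and suppose that $\sum ng_n<+\infty$.
As $(g_n)$ is decreasing, $\sum_j4^jg_{2^j}<+\infty$. By
Lemma~\ref{l:growth},
\[
\sup_n\sum_{k\geq2^J}h_{n,k}\sigma_k
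\leq\|v\|\sum_{j\geq J}g_{2^j}KL_{2^{j+1}}
\leq4K^2\|v\|\sum_{j\geq J}4^jg_{2^j}\to0\qquad\text{as $J\to\infty$.}
\]
Hence $\sum_kh_{n,k}\sigma_k\to\sum_kc_k\sigma_k\leq\thalb$, contrary to
\eqref{e:gap}. The last assertion follows because $\|\nabla f\|\leq d_S$.
\end{proof}

\begin{corollary}[momentum and restarts]\label{c:fail}
A method \eqref{e:method} is not strongly convergent in either of these cases:
\begin{enumerate}
\item\label{c:fail1} $h_{n+1,k}\geq h_{n,k}$ for all $n$ and $k$.
\item\label{c:fail2} For infinitely many $N$, we have $h_{n,k}=h_{N,k}$
whenever $k<N\leq n$.
\end{enumerate}
\end{corollary}
\begin{proof}
Otherwise the limits $c_k$ exist, and there are infinitely many $n$ such that
$h_{n,k}\leq c_k$ for all $k$. Then \eqref{e:abs3} with $\theta=\thalb$
contradicts \eqref{e:gap}.
\end{proof}

Case~\ref{c:fail1} says that $y_n-y_{n+1}$ is a nonnegative combination of
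gradients. It covers gradient descent with any schedule of positive step sizes,
the heavy ball and Nesterov methods with any nonnegative momentum, and the
optimized gradient method. Case~\ref{c:fail2} covers every method, Halpern's
included, that is restarted from its current iterate at infinitely many
prescribed times.

\begin{remark}[comparison to earlier work]
The closest result is that of Bauschke and Tung \cite{BTung}. They treat
Nesterov's method and FISTA with arbitrary nonnegative momentum by one explicit
example. Our function $f_\infty$ depends on the method, but the argument
applies to every method \eqref{e:method}.

The proof of Theorem~\ref{t:abstract} uses strong convergence only for the
functions $x\mapsto\thalb\|(Ax)_-\|^2$, where $A\colon X\to\ell^2$ is a
Hilbert--Schmidt operator. So Fact~\ref{f:BBGM} breaks down as soon as the
equations $Ax=0$ are replaced by the inequalities $Ax\geq0$.

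Steering iterates towards ever new orthogonal directions with a summable loss
of norm is the idea behind \cite{GL,Baillon,Hundal}. Step~3 is a gliding hump
argument; penalty terms with successively smaller coefficients are also used in
\cite{Nonconv}. A different limitation of prescribed coefficients, concerning
accelerated linear rates, was found by Arjevani and Shamir \cite{AS}.
\end{remark}

\section{Sharpness}\label{s:sharp}

We now show that the series $\sum nr_n$ gives the exact threshold. We use
Nesterov's parameters, defined by $t_{-1}:=0$, $t_k\geq1$, and
$t_k^2-t_k=t_{k-1}^2$. They satisfy $(k+2)/2\leq t_k\leq k+1$. We assume that
\begin{empheq}[box=\mybluebox]{equation}\label{e:eta}
\eta_j\in\left]0,1\right],\qquad\sum_j\eta_j=+\infty,\qquad
\eta_{j+1}/\eta_j\to1.
\end{empheq}
The method runs in blocks $j=0,1,\dots$, starting with $u_0:=y_0$. In block
$j$, we set
\[
N:=2^j,\qquad A_j:=t_{N-1}^2\in[4^{j-1},4^j],\qquad
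\varepsilon_j:=\eta_j/A_j.
\]
We then run Nesterov's recursion in homogeneous coordinates. Starting from
$(\xi_0,\alpha_0)=(\zeta_0,\tau_0):=(u_j,1)\in X\times\RR$, we compute, for
$0\leq k<N$,
\begin{subequations}\label{e:block}
\begin{empheq}[box=\mybluebox]{align}
y_{N-1+k}&:=\zeta_k/\tau_k,\\
(\xi_{k+1},\alpha_{k+1})&:=\tau_k\,(Ty_{N-1+k},1)+\varepsilon_j\,(y_0,1),\\
(\zeta_{k+1},\tau_{k+1})&:=(\xi_{k+1},\alpha_{k+1})
+\frac{t_k-1}{t_{k+1}}(\xi_{k+1}-\xi_k,\alpha_{k+1}-\alpha_k).
\end{empheq}
\end{subequations}
The block returns $u_{j+1}:=\xi_N/\alpha_N$.

The scalars do not depend on $f$ or $y_0$, and
$1=\tau_0\leq\alpha_1\leq\tau_1\leq\cdots\leq\alpha_N$. The scheme commutes
with translations. Taking $y_0=0$, we see by induction that $\xi_k-\xi_{k+1}$
and $\xi_{k+1}-\zeta_{k+1}$ are nonnegative combinations of gradients, and that
the newest gradient has positive weight in the former. Hence \eqref{e:block} is
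a method in the sense of \eqref{e:method}.

\begin{theorem}[exact threshold]\label{t:sharp}
Let $(\ell_n)_{n\geq1}$ be positive and decreasing with
$\ell_{2n}/\ell_n\to1$, and set $r_n:=\ell_n/n^2$. Then the following are
equivalent:
\begin{enumerate}
\item\label{t:sharp1} Some strongly convergent method \eqref{e:method}
satisfies $\|\nabla f(y_n)\|=\mathcal O(r_n)$ for every hinge function $f$ and
every $y_0\in X$, with a constant that may depend on $f$ and $y_0$.
\item\label{t:sharp2} $\sum_nnr_n=+\infty$.
\end{enumerate}
In this case, one may take \eqref{e:block} with
$\eta_j:=\ell_{2^{j+1}}/\ell_1$, and then $y_n\to P_Sy_0$ for every $f\in\FF$.
\end{theorem}
\begin{proof}
``\ref{t:sharp1}$\Rightarrow$\ref{t:sharp2}'' follows from
Theorem~\ref{t:main}\ref{t:main2}. Now assume \ref{t:sharp2}. By Cauchy's
condensation test, \eqref{e:eta} holds. Let $f\in\FF$. After a translation and
the addition of a constant, $P_Sy_0=0$ and $f(0)=0$.

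For $\tau\geq1$, set $f_\tau:=\tau^2f(\cdot/\tau)$. This function is convex and
$1$-smooth, and convexity of $f$ gives $f_{\tau'}\leq(\tau'/\tau)f_\tau$ when
$\tau'\geq\tau$. Within block $j$, set
\[
\varphi_k:=f_{\tau_k}-\varepsilon_j\scal{y_0}{\cdot},\qquad
z_0:=u_j,\qquad z_{k+1}:=t_k\xi_{k+1}-(t_k-1)\xi_k.
\]
Then $\xi_{k+1}=\zeta_k-\nabla\varphi_k(\zeta_k)$ and
$\zeta_k=(1-1/t_k)\xi_k+z_k/t_k$. In particular, $\xi_k$ and $\zeta_k$ lie in
the convex hull of $z_0,\dots,z_k$. Let $v\in X$. As in \cite{BeckT}, we apply
Fact~\ref{f:descent} with the comparison point $(1-1/t_k)\xi_k+v/t_k$, and
convexity yields
\begin{equation}\label{e:BT}
t_k^2\big(\varphi_k(\xi_{k+1})-\varphi_k(v)\big)+\thalb\|z_{k+1}-v\|^2
\leq t_{k-1}^2\big(\varphi_k(\xi_k)-\varphi_k(v)\big)+\thalb\|z_k-v\|^2.
\end{equation}
For the scalars, induction gives
$t_k\alpha_{k+1}-(t_k-1)\alpha_k=1+\varepsilon_jt_k^2$. Multiplying by
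$t_k=t_k^2-t_{k-1}^2$ and summing, we get
$A_j\alpha_N=A_j+\varepsilon_j\sum_{k<N}(t_k^2-t_{k-1}^2)t_k^2$. The last sum
lies between $A_j^2/2$ and $A_j^2$, so
\begin{equation}\label{e:alpha}
1+\eta_j/2\leq\alpha_N\leq1+\eta_j\leq2.
\end{equation}

\textbf{Claim 1:} $y_n\to0$ and $f(u_j)=o(4^{-j})$.\\
With $\tau_{-1}:=1$, set
\[
G_k:=t_{k-1}^2f_{\tau_{k-1}}(\xi_k)+\thalb\|z_k\|^2
\quad\text{and}\quad
\Lambda_k:=\varepsilon_jt_{k-1}^2\scal{y_0}{\xi_k}\qquad(0\leq k\leq N).
\]
Let $G$ and $\Lambda$ be their maxima over $k$; note that
$\Lambda\geq\Lambda_0=0$. From \eqref{e:BT} with $v=0$, we obtain
\[
G_{k+1}+\Lambda-\Lambda_{k+1}
\leq\frac{\tau_k}{\tau_{k-1}}\,(G_k+\Lambda-\Lambda_k).
\]
Therefore,
\begin{equation}\label{e:G}
G\leq\alpha_N\big(\thalb\|u_j\|^2+\Lambda\big)
\qquad\text{and}\qquad\max\{\|\xi_k\|^2,\|\zeta_k\|^2\}\leq2G.
\end{equation}

For each $\delta>0$, there is $C_\delta\geq0$ such that
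$\scal{y_0}{x}\leq\delta(1+\|x\|^2)+C_\delta f(x)$ for all $x\in X$. Otherwise
we would find a bounded sequence $(x_i)$ with $f(x_i)\to0$ and
$\scal{y_0}{x_i}\geq\delta$, and a weak cluster point would contradict
$P_Sy_0=0$. We apply this inequality at $x=\xi_k/\tau_{k-1}$ and use
$1\leq\tau_{k-1}\leq2$. This gives
\[
\Lambda\leq\eta_j\delta_j(1+G),\qquad\text{where}\quad
\delta_j:=\inf_{\delta>0}\,(2\delta+C_\delta/A_j)\to0.
\]
Let $j$ be so large that $\delta_j\leq1/24$. By \eqref{e:alpha} and
\eqref{e:G}, $\Lambda\leq2\eta_j\delta_j(1+\|u_j\|^2)$. Since
$1/\alpha_N\leq1-\eta_j/3$, we obtain
\[
\|u_{j+1}\|^2\leq\frac{2G}{\alpha_N^2}
\leq\frac{\|u_j\|^2+2\Lambda}{\alpha_N}
\leq\Big(1-\frac{\eta_j}{6}\Big)\|u_j\|^2+4\eta_j\delta_j.
\]
By Fact~\ref{f:xu}, $u_j\to0$. Thus $\Lambda\to0$ and $G\to0$ as $j\to\infty$,
and \eqref{e:G} gives $y_n\to0$. Finally,
$f(u_{j+1})\leq f(\xi_N/\tau_{N-1})\leq G/A_j$. This proves Claim~1.

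From now on, let $f$ be the hinge function \eqref{e:hinge}. Set
\[
q:=\Big(\sum_{i:\,\beta_i=0}\scal{a_i}{\cdot}_-^2\Big)^{1/2},\qquad
D:=q+|\scal{y_0}{\cdot}|,\qquad C:=q^{-1}(0),\qquad C_0:=D^{-1}(0).
\]
Near $0$, we have $f=\thalb q^2$. Because $P_Sy_0=0$, it follows that
$\scal{y_0}{\cdot}\leq0$ on the cone $C$. By Fact~\ref{f:hoffman}, there is
$\kappa>0$ with $d_C\leq\kappa q$ and $d_{C_0}\leq\kappa D$. So
$\scal{y_0}{\cdot}\leq\kappa\|y_0\|q$, and hence
$-\scal{y_0}{\cdot}\geq D-\omega q$, where $\omega:=2\kappa\|y_0\|+1$. Thus
\begin{equation}\label{e:lower}
\psi_j:=\thalb q^2-\varepsilon_j\scal{y_0}{\cdot}
\ \geq\ \tfrac14q^2+\varepsilon_jD-\omega^2\varepsilon_j^2.
\end{equation}
Let $j$ be large. By Claim~1 and the positive homogeneity of $\nabla(q^2)$, we
have $\xi_{k+1}=\zeta_k-\nabla\psi_j(\zeta_k)$ throughout block $j$. Hence
\eqref{e:BT} holds with $\psi_j$ in place of $\varphi_k$, and it telescopes to
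$\psi_j(\xi_N)\leq\psi_j(v)+\|u_j-v\|^2/(2A_j)$. On $C$, we have
$\psi_j=\varepsilon_jD$. With \eqref{e:lower} and $D(u_{j+1})\leq D(\xi_N)$, we
conclude that
\begin{equation}\label{e:D}
(\forall v\in C)\qquad
D(u_{j+1})\leq D(v)+\frac{\|u_j-v\|^2}{2\eta_j}+\omega^2\varepsilon_j.
\end{equation}

\textbf{Claim 2:} $D(u_j)=o(\eta_j)$.\\
Fix $\delta\in\left]0,1/\kappa^2\right[$, and let $\bar u:=P_Cu_j$. By Claim~1
and \eqref{e:eta}, $\|u_j-\bar u\|\leq\kappa q(u_j)=o(2^{-j})=o(\eta_j)$. Since
$D$ is linear on $C$, the segment from $\bar u$ to $P_{C_0}\bar u$ contains a
point $v$ with $D(v)=(D(\bar u)-\delta\eta_j)_+$ and
$\|\bar u-v\|\leq\kappa\delta\eta_j$. For large $j$, \eqref{e:D} thus gives
\[
D(u_{j+1})\leq\big(D(u_j)-\delta\eta_j\big)_+
+\thalb\kappa^2\delta^2\eta_j+o(\eta_j)
\leq\big(D(u_j)-\delta\eta_j\big)_++\thalb\delta\eta_j.
\]
So $D(u_j)$ falls by at least $\delta\eta_j/2$ as long as it exceeds
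$\delta\eta_j$. Because $\sum\eta_j=+\infty$, we have $D(u_j)\leq\delta\eta_j$
for arbitrarily large $j$. For such $j$,
$D(u_{j+1})\leq\delta\eta_j/2\leq\delta\eta_{j+1}$, so the inequality persists.
As $\delta$ was arbitrarily small, Claim~2 follows.

\textbf{Claim 3:} $\|\nabla f(y_n)\|=\mathcal O(\varepsilon_j)$, uniformly for
$y_n$ in block $j$.\\
Taking $v=P_{C_0}u_j$ in \eqref{e:D} and using Claim~2, we get
$D(u_{j+1})\leq o(1)D(u_j)+\omega^2\varepsilon_j$. Since
$\varepsilon_j/\varepsilon_{j+1}$ is bounded, this yields
$D(u_j)=\mathcal O(\varepsilon_j)$, and so
$\psi_j(u_j)\leq\mathcal O(\varepsilon_j^2)$. Next,
$\|\zeta_{k+1}-\xi_{k+1}\|\leq\|\xi_{k+1}-\xi_k\|$. Fact~\ref{f:descent} with
$v=\xi_k$ therefore shows that $\psi_j(\xi_k)+\thalb\|\zeta_k-\xi_k\|^2$
decreases in $k$, starting from $\psi_j(u_j)$. By \eqref{e:lower}, both
$q(\xi_k)$ and $\|\zeta_k-\xi_k\|$ are $\mathcal O(\varepsilon_j)$, uniformly
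in $k$. As $q$ is $1$-Lipschitz, the point $y_n=\zeta_k/\tau_k$ satisfies
$\|\nabla f(y_n)\|\leq q(y_n)\leq q(\zeta_k)=\mathcal O(\varepsilon_j)$.

If $n\geq1$ belongs to block $j$, then $n<2^{j+1}$ and hence
$\varepsilon_j\leq16r_{2^{j+1}}/\ell_1\leq16r_n/\ell_1$. Claims~1 and~3 now
give \ref{t:sharp1}.
\end{proof}

The barrier in Theorem~\ref{t:main}\ref{t:main2} disappears if the weights may
depend on the observed gradients.

\begin{example}[an adaptive rule]\label{ex:adaptive}
Set $u_1:=y_0$. In run $j\geq1$, evaluate the gradient at
$u_j,Tu_j,T^2u_j,\dots$. Stop at the first $N_j\geq j$, if there is one, for
which $\sum_{k<N_j}\|\nabla f(T^ku_j)\|\geq1$, and set
\[
u_{j+1}:=\tfrac1{j+1}\,y_0+\tfrac j{j+1}\,T^{N_j}u_j.
\]
Then the evaluation points converge strongly to a minimizer for every
$f\in\FF$, and they converge linearly for every hinge function.
\end{example}
\begin{proof}
If some run never stops, then it has finite length, and so it converges
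strongly to a minimizer. Suppose that all runs stop, and let $s:=P_Sy_0$. By
Fact~\ref{f:descent}, the distance to $s$ decreases within each run,
$\|u_j-s\|\leq\|y_0-s\|$, and
$f(T^{N_j}u_j)-f(s)\leq\|y_0-s\|^2/(2j)$. So all weak cluster points of $(u_j)$
lie in $S$, and $\varlimsup\scal{y_0-s}{u_j-s}\leq0$. Also,
\[
\|u_{j+1}-s\|^2\leq\tfrac j{j+1}\|u_j-s\|^2
+\tfrac2{j+1}\scal{y_0-s}{u_{j+1}-s}.
\]
By Fact~\ref{f:xu}, $u_j\to s$, and hence all evaluation points tend to $s$.

For a hinge function, Facts~\ref{f:descent} and~\ref{f:hoffman} give
$(1+\kappa^{-2})d_S(Tx)^2\leq d_S(x)^2$. Since $\|\nabla f\|\leq d_S$, the
length of run $j$ is $\mathcal O(d_S(u_j))$. If all runs stopped, then these
lengths would tend to $0$ while being at least $1$. So some run never stops,
and it converges linearly.
\end{proof}

\section{Mann Iterations}\label{s:mann}

For Mann's averaging process \cite{Mann}, Theorem~\ref{t:abstract} leads to a
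characterization of strong convergence. In this section, we assume that
\begin{subequations}\label{e:mann}
\begin{empheq}[box=\mybluebox]{align}
&x_{-1}:=y_0,\qquad y_n=\sum_{k=-1}^{n-1}\pi_{n,k}x_k,\qquad x_n:=Ty_n,\\
&\pi_{n,k}\geq0,\qquad\sum_{k=-1}^{n-1}\pi_{n,k}=1,\qquad\pi_{n+1,n}>0,
\end{empheq}
\end{subequations}
where the coefficients $\pi_{n,k}$ are prescribed. In the spirit of \cite{CSV},
we read them as probabilities. Consider the Markov chain that moves from $n$ to
$k<n$ with probability $\pi_{n,k}$ and stops at $-1$. By induction,
\eqref{e:method} holds, where $h_{n,k}$, for $0\leq k<n$, is the probability
that the chain started at $n$ visits $k$. For $-1\leq k<N\leq n$, let
$\mu_{n,N}(k)$ be the probability that its first state below $N$ is $k$.

\begin{theorem}[dichotomy for Mann iterations]\label{t:mann}
Let the method \eqref{e:mann} be weakly convergent. Then
\[
\mu(k):=\lim_{N\to\infty}\lim_{n\to\infty}\mu_{n,N}(k)
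\]
exists for every $k\geq-1$, and exactly one of the following holds:
\begin{enumerate}
\item\label{t:mann1} $\mu\equiv0$, and the method is not strongly convergent.
\item\label{t:mann2} $\sum_k\mu(k)=1$, and, for every $f\in\FF$ and every
$y_0\in X$,
\[
y_n\to P_S\Big(\sum_{k\geq-1}\mu(k)x_k\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For $0\leq k<N\leq n$, the Markov property gives
$h_{n,k}=\mu_{n,N}(k)+\sum_{k<i<N}\mu_{n,N}(i)h_{i,k}$. By
Lemma~\ref{l:columns} and downward induction on $k$, the probability vectors
$\mu_{n,N}$ converge to some $\mu_N$ as $n\to\infty$. The same identity yields
\begin{equation}\label{e:anchor}
\bar x_N:=\sum_{k=-1}^{N-1}\mu_N(k)x_k
=y_0-\sum_{k=0}^{N-1}c_k\nabla f(y_k).
\end{equation}
Using the Markov property again and letting $n\to\infty$, we have
\begin{equation}\label{e:markov}
\mu_N(k)=\mu_{N'}(k)+\sum_{N\leq i<N'}\mu_{N'}(i)\mu_{i,N}(k)
\qquad(k<N<N').
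\end{equation}
Thus $\mu_N(k)$ decreases to a limit $\mu(k)$, and $m:=\sum_k\mu(k)\leq1$.

\textbf{Claim:} $m\in\{0,1\}$.\\
Fix $k<N$ and $\delta>0$. Choose $I\geq N$ with
$\mu_{i,N}(k)\geq(\mu_N(k)-\delta)_+$ for all $i\geq I$. As $N'\to\infty$, we
have $\sum_{I\leq i<N'}\mu_{N'}(i)\to1-\sum_{i<I}\mu(i)\geq1-m$. So
\eqref{e:markov} gives $\mu_N(k)\geq\mu(k)+(1-m)(\mu_N(k)-\delta)$. Letting
$\delta\to0$ and then $N\to\infty$, we get $\mu(k)\leq m\mu(k)$. Summing over
$k$ gives $m\leq m^2$, which proves the claim.

\ref{t:mann1}: Let $m=0$, and suppose that the method is strongly convergent.
Take $f$, $v$, and $(\sigma_n)$ from Theorem~\ref{t:abstract} with
$\theta=\thalb$, and let $p:=\lim y_n=\lim x_n$. Since $\mu_N(k)\to0$ for each
$k$, we have $\bar x_N\to p$. By \eqref{e:anchor} and \eqref{e:method},
\[
\sum_kc_k\sigma_k=\scal{v}{y_0-p}=\lim_n\sum_kh_{n,k}\sigma_k.
\]
This contradicts \eqref{e:abs3} and \eqref{e:gap}.

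\ref{t:mann2}: Let $m=1$. Then $\mu_N\to\mu$ in $\ell^1$. As $(x_k)$ is
bounded, $\bar x_N\to\bar x:=\sum_k\mu(k)x_k$. Let $s:=P_S\bar x$, let
$R:=\|y_0-s\|$, and let $p\in S$ be the weak limit of $(y_n)$. We have
$\|x_k-s\|\leq\|y_k-s\|\leq R$ for $k\geq0$. Fix $N$, and let $n\geq N$.
Convexity and the inequality $\|a+b\|^2\leq\|a\|^2+2\scal{b}{a+b}$ give
\[
\|y_n-s\|^2\leq\sum_{N\leq k<n}\pi_{n,k}\|y_k-s\|^2
+2\sum_{k<N}\pi_{n,k}\scal{x_k-s}{y_n-s}.
\]
For the chain started at $n$, let $U$ be its last state that is at least $N$,
and let $V$ be the next state. Induction on $n$ yields
\begin{equation}\label{e:expect}
\|y_n-s\|^2\leq2\,\mathbb E_n\scal{x_V-s}{y_U-s}
=2\,\mathbb E_n\scal{x_V-s}{p-s}+2\,\mathbb E_n\scal{x_V-s}{y_U-p}.
\end{equation}
Here $\mathbb E_nx_V\to\bar x_N$ as $n\to\infty$. Given $\delta>0$, choose
$N'>N$ such that $\scal{x_k-s}{y_i-p}\leq\delta$ whenever $k<N$ and $i\geq N'$.
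For $n\geq N'$, the event $U<N'$ has probability $1-\sum_{k<N}\mu_{n,N'}(k)$,
and the limit of this number is at most $\sum_{k\geq N}\mu(k)$. Hence
\eqref{e:expect} gives
\[
\varlimsup_n\|y_n-s\|^2\leq2\scal{\bar x_N-s}{p-s}+2\delta
+4R^2\sum_{k\geq N}\mu(k).
\]
As $\delta\to0$ and $N\to\infty$, the right side tends to
$2\scal{\bar x-s}{p-s}\leq0$. Therefore $y_n\to s$.
\end{proof}

We close with one example of each alternative.

\begin{example}[Krasnosel'ski\u{\i}--Mann and Halpern]
For $y_{n+1}=\thalb y_n+\thalb Ty_n$, we have $\mu_{n,N}(k)=2^{k-N}$ when
$0\leq k<N$, and $\mu_{n,N}(-1)=2^{-N}$. So $\mu\equiv0$, and
Theorem~\ref{t:mann}\ref{t:mann1} gives a smooth convex counterpart of the
example in \cite{GL}. For $y_{n+1}=\frac1{n+2}y_0+\frac{n+1}{n+2}Ty_n$, we have
$\mu_{n,N}(-1)=1-N/(n+1)$. So $\mu(-1)=1$, and the limit in
Theorem~\ref{t:mann}\ref{t:mann2} is the familiar point $P_Sy_0$.
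\end{example}

\end{document}
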